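\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\IG}{\operatorname{IG}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tsc}{\hat\theta_{\mathrm{sc}}}
\newcommand{\tpool}{\hat\theta_{\mathrm{pool}}}
\newcommand{\tw}{\theta_{\mathrm w}}
\newcommand{\Fs}{F_{\mathrm{srv}}}
\begin{document}
\title{One-shot Distributed Learning with Server-side Information: The Minimax Rate and the Optimal Server Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
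In one-shot distributed learning, each of $m$ workers fits a model to $n$ observations and transmits it once. Averaging the models reduces their variance but keeps their common bias. Tepav\v{c}evi\'c, Jakoveti\'c and Savi\'c asked how many observations $p$ the server must hold to restore the pooled-data mean squared error (MSE) order $1/N$, where $N=mn+p$. For local bias of order $n^{-\alpha}$, they showed that sample-size weighting has MSE of order $1/N+m^2/(N^2n^{2\alpha-2})$. For $\alpha=1$ and $m=\omega(n)$, it therefore needs $p=\Omega(m^2)$.

We determine the best rate over all aggregation rules, with the workers and their messages unchanged. When the local bias is at most of order $n^{-\alpha}$, the minimax MSE has order $1/N+m^2/(N^2(n^{2\alpha-2}+p))$, with no logarithmic gap and no restriction on the growth of $m$ or $p$. Hence, for $m=\omega(n^{2\alpha-1})$, the pooled-data order is attainable if and only if $p=\Omega(m/n)$. The upper bound comes from an explicit correction computed at the server and needs no additional smoothness. The corrected estimator also has the asymptotic MSE constant of the pooled estimator when $p=\omega(m/n)$. The lower bound uses two least-squares problems that have different minimizers but produce exactly the same distribution of worker messages.
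\end{abstract}

\section{Introduction}
\label{sec:introduction}

When data are spread over many devices, a cheap way to learn from them is to let every device fit its own model and upload the result. The devices receive nothing from the server and need not stay online. The weakness of this scheme is that all local models share the same small-sample bias. With enough devices, this bias dominates the error of their average.

Tepav\v{c}evi\'c, Jakoveti\'c and Savi\'c~\cite{tjs} studied whether data held by the server can help. In their model, $m$ workers each send the empirical risk minimizer (ERM) of $n$ observations, and the server has $p$ further observations. All $N=mn+p$ observations are i.i.d. Their main theorem states that, if the local bias has exact order $n^{-\alpha}$, then weighting the $m+1$ estimators by sample size gives
\begin{equation}
\MSE=\Theta\!\left(\frac1N+\frac{m^2}{N^2\,n^{2\alpha-2}}\right).
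\label{eq:old}
\end{equation}
For $m=\omega(n^{2\alpha-1})$, the order $1/N$ then requires $p=\Omega(m^2/n^{2\alpha-2})$. This is more data than all workers hold together.

Such an average only dilutes the bias. We use the server sample to estimate it.

\noindent\textbf{Key research question.}
\emph{If the server may combine the local ERMs with its own data in any way, what MSE can it reach, and how small can its sample be while it still matches the pooled-data order?}

\subsection{Related work}
The closest work is~\cite{tjs}. Besides~\eqref{eq:old}, it shows that the server's own ERM has the pooled-data order exactly when $p=\Omega(mn)$. It leaves open whether other aggregation rules do better.

Zhang et al.~\cite{zhang2013} bound the MSE of plain averaging by $\mathcal O((mn)^{-1}+n^{-2})$, and Rosenblatt and Nadler~\cite{rosenblatt2016} give exact asymptotic expansions. With Lipschitz third derivatives and a second fit at every worker, the subsampling correction of~\cite{zhang2013} lowers the last term to $n^{-3}$. This covers $m=\mathcal O(n^2)$. Our correction asks nothing more of the workers, uses only Lipschitz Hessians, and leaves no error term that depends on $n$ alone.

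Liu and Ihler~\cite{liu2014} combine local maximum likelihood estimates through a Kullback--Leibler centroid. In a full exponential family, this is an average in gradient coordinates, an idea we also use. Their lower bound for arbitrary combinations concerns the distance to the pooled estimate in a parametric model, with $m$ fixed and no server data. Izbicki and Shelton~\cite{izbicki2019} choose averaging weights by a second optimization on a small sample.

Other methods change the protocol. The workers can send additional local statistics~\cite{lin2019} or multi-resolution gradient information~\cite{saleh2021}. They can also return derivatives at a point broadcast by the server~\cite{shamir2014,jordan2019,huang2019}. We borrow the linearly shifted loss of~\cite{shamir2014,jordan2019}, but our server must find the shift without any worker gradient.

Leave-one-out bias estimation goes back to Quenouille~\cite{quenouille1956}. Our expansion of a held-out gradient adapts Stone's expansion of the held-out loss~\cite{stone1977}. The lower bound applies Le Cam's two-point method~\cite{tsybakov2009} to a pair of distributions built from classical inverse Gaussian identities~\cite{tweedie1957}.

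\subsection{Contributions}
\begin{itemize}
\item We construct a server-side correction with MSE $\mathcal O(1/N+m^2/(N^2(p+1)))$. For $\alpha=1$, it divides the excess term of~\eqref{eq:old} by $p+1$. It requires no assumption on the bias.
\item We prove that the minimax MSE over all aggregation rules, for local bias at most of order $n^{-\alpha}$, is
\[
\Theta\!\left(\frac1N+\frac{m^2}{N^2\,(n^{2\alpha-2}+p)}\right).
\]
Beyond the worker scale $n^{2\alpha-1}$, the necessary and sufficient server sample size is therefore $p=\Omega(m/n)$, for every $\alpha\geq1$.
\item We show that the pooled-data constant is recovered when $p=\omega(m/n)$, and that a weighted average with data-dependent nonnegative weights attains the minimax order.
\end{itemize}

\par\smallskip
\noindent\textbf{Paper organization.}
Section~\ref{sec:setup} defines the setting and the estimator. Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} explains them on scalar examples. All proofs are in the appendices.

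\par\smallskip
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$, and $\Ball(x,r)$ for the closed ball with center $x$ and radius $r$. Projections are Euclidean. The positive constants $C$, $c$ and $n_0$ may change from line to line. They depend only on the dimension and the constants in the assumptions in force, and never on $m,n,p$. The symbols $\mathcal O,\Omega,\Theta,o,\omega$ refer to $n\to\infty$ along arbitrary sequences $m(n)\geq1$ and $p(n)\geq0$.

\section{Problem Formulation and Assumptions}
\label{sec:setup}
The loss $f(\theta;x)$ is known and convex in $\theta\in\Theta\subset\mathbb R^d$. The law $P$ of an observation $X$ is unknown. The risk $F_0(\theta)=\E f(\theta;X)$ is finite and has a unique minimizer $\theta^*$. For a sample $S=(x_1,\ldots,x_q)$, put
\[
F_S(\theta)=\frac1q\sum_{j=1}^qf(\theta;x_j),\qquad
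\hat\theta(S)=\arg\min_{\theta\in\Theta}F_S(\theta).
\]
Here $\arg\min$ is a measurable selection shared by all nodes. If no minimizer exists, it returns a fixed point of $\Theta$.

Worker $i$ holds a sample $S_i$ of size $n$ and sends $\theta_i=\hat\theta(S_i)$. The server holds a sample $S_0$ of size $p$, with empirical risk $\Fs=F_{S_0}$ and minimizer $\theta_0$. Terms involving $\theta_0$ are dropped when $p=0$. The ERM of all $N=mn+p$ independent observations is $\tpool$. The worker average and the sample-size weighted average are
\[
\tw=\frac1m\sum_{i=1}^m\theta_i,\qquad
\bar\theta=\frac{mn}N\,\tw+\frac pN\,\theta_0 .
\]
The local bias is $\beta_n=\E\theta_1-\theta^*$.

\begin{definition}[Aggregation rules and order-optimality]
An \emph{aggregation rule} is a measurable, possibly randomized, function $\hat\theta$ of $(\theta_1,\ldots,\theta_m,S_0)$. It may depend on $f,\Theta,m,n,p$ and on the constants below, but not on $P$. As in~\cite{tjs}, it is \emph{order-optimal} if $\MSE(\hat\theta)=\E\|\hat\theta-\theta^*\|^2=\mathcal O(1/N)$.
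\end{definition}

We now define the \emph{server-corrected average}
\begin{equation}
\tsc=\bar\theta-\frac{mn}N\,\hat\beta,
\label{eq:sc}
\end{equation}
where $\hat\beta$ estimates $\beta_n$. For $p\leq1$, set $\hat\beta=0$. For $p\geq2$, let
\[
k=\min\{p,n+1\},\qquad \ell=\lfloor p/k\rfloor,\qquad r=k^{-1/6},
\]
and let $\pi$ be the projection onto $\Theta\cap\Ball(\tw,r)$. A gradient that does not exist is read as zero. The server takes three steps.

\emph{Step 1: held-out gradients.}
For a sample $S=(x_1,\ldots,x_q)$, let $S^{-j}$ be $S$ with $x_j$ removed, and define
\begin{equation}
h_\pi(S)=\frac1q\sum_{j=1}^q\nabla f\bigl(\pi\hat\theta(S^{-j});x_j\bigr).
\label{eq:loo}
\end{equation}
Cut the first $\ell k$ server observations into consecutive blocks $T_1,\ldots,T_\ell$ of size $k$, and compute
\[
\hat\gamma=\frac{k-1}{n}\cdot\frac1\ell\sum_{l=1}^{\ell}h_\pi(T_l).
\]

\emph{Step 2: averaging in gradient coordinates.}
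Compute
\begin{align*}
v&=\frac1m\sum_{i=1}^m\nabla\Fs(\pi\theta_i)-\hat\gamma,\\
\tilde\theta&=\arg\min_{\theta\in\Theta}\{\Fs(\theta)-\langle v,\theta\rangle\}.
\end{align*}

\emph{Step 3: clipping.}
Let $\hat\beta$ be the projection of $\tw-\tilde\theta$ onto $\Ball(0,p/n)$.

The procedure uses none of the constants in the assumptions below. Its main cost is at most $p$ leave-one-out fits on at most $n$ observations each, $m$ evaluations of $\nabla\Fs$, and one convex minimization. The projections guard against atypical samples.

\begin{assumption}[Parameters]
\label{ass:1}
$\Theta$ is convex and compact, $\theta^*$ is an interior point, and $\Theta\subseteq\Ball(\theta^*,R)$.
\end{assumption}

\begin{assumption}[Local strong convexity]
\label{ass:2}
$F_0$ is twice differentiable, and $J=\nabla^2F_0(\theta^*)$ satisfies $J\succeq\lambda I_d$ with $\lambda>0$.
\end{assumption}

\begin{assumption}[Smoothness]
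\label{ass:3}
On a ball $U=\Ball(\theta^*,\rho)\subseteq\Theta$ with $\rho>0$, each $f(\cdot;x)$ is twice differentiable with an $L(x)$-Lipschitz Hessian. Moreover, $\|L(X)\|_{L^8}\leq L$, and for $\theta\in U$,
\begin{gather*}
\|\nabla f(\theta;X)\|_{L^8}\leq G,\\
\|\nabla^2f(\theta;X)-\nabla^2F_0(\theta)\|_{L^8}\leq H.
\end{gather*}
\end{assumption}

\begin{assumption}[Gradient covariance]
\label{ass:4}
The matrix $K=\operatorname{Cov}(\nabla f(\theta^*;X))$ satisfies $K\succeq\kappa I_d$ with $\kappa>0$.
\end{assumption}

\begin{assumption}[Bias level]
\label{ass:5}
At the local sample size $n$, $\|\beta_n\|\leq b_0n^{-\alpha}$, where $\alpha\geq1$ and $b_0>0$.
\end{assumption}

Assumptions~\ref{ass:1}--\ref{ass:3} come from~\cite{zhang2013} and, with Assumption~\ref{ass:4}, are also imposed in~\cite{tjs}. The fifth assumption of~\cite{tjs} is that $n^\alpha\beta_n$ has a nonzero limit, which implies Assumption~\ref{ass:5} for large $n$. A limit does not constrain the bias at any given $n$, so worst-case statements need the finite-sample form above. For $\alpha=1$ and $b_0$ large enough, Assumption~\ref{ass:5} follows from Assumptions~\ref{ass:1}--\ref{ass:3}; see Lemma~\ref{lem:local}.

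\section{Results}
\label{sec:results}
We begin with the error of the server-corrected average and then give the limit that applies to every rule.

\subsection{Server-corrected averaging}

\begin{theorem}[Server-corrected strategy]
\label{thm:upper}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, for all $n\geq n_0$, $m\geq1$ and $p\geq0$,
\begin{equation}
\E\|\tsc-\tpool\|^2\leq C\left(\frac m{N^2}+\frac{m^2}{N^2(p+1)}\right).
\label{eq:pooldist}
\end{equation}
Consequently,
\begin{equation}
\MSE(\tsc)\leq C\left(\frac1N+\frac{m^2}{N^2(p+1)}\right).
\label{eq:upper}
\end{equation}
\end{theorem}

\begin{corollary}[Pooled-data order and constant]
\label{cor:efficient}
Fix a law satisfying Assumptions~\ref{ass:1}--\ref{ass:3}. If $p+1=\Omega(m/n)$, then $\tsc$ is order-optimal. If $p+1=\omega(m/n)$, then
\[
N\MSE(\tsc)\to\operatorname{tr}(J^{-1}KJ^{-1})
\]
and $\sqrt N(\tsc-\theta^*)$ converges in distribution to $\mathcal N(0,J^{-1}KJ^{-1})$. These limits are the same as for $\tpool$.
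\end{corollary}

\subsection{Optimality among all aggregation rules}
Define the rate
\[
\Psi_\alpha=\frac1N+\frac{m^2}{N^2(n^{2\alpha-2}+p)}.
\]
The lower bound already holds for the squared loss
\begin{equation}
f(\theta;(z,y))=\frac12\sum_{l=1}^d\bigl(\theta^{(l)}z^{(l)}-y^{(l)}\bigr)^2
\label{eq:ls}
\end{equation}
on $\Theta=[-1,2]^d$, where superscripts denote coordinates.

\begin{theorem}[Minimax rate]
\label{thm:minimax}
For all $n\geq n_0$, $m\geq1$ and $p\geq0$, the following hold.
\begin{enumerate}
\item Under Assumptions~\ref{ass:1}--\ref{ass:3} and~\ref{ass:5}, the rule that returns $\tsc$ if $p>n^{2\alpha-2}$, and $\bar\theta$ otherwise, has MSE at most $C\Psi_\alpha$.
\item For the loss~\eqref{eq:ls}, there are values of the constants in Assumptions~\ref{ass:1}--\ref{ass:4}, depending only on $d$, such that for every $\alpha\geq1$ and $b_0>0$,
\[
\inf_{\hat\theta}\ \sup_P\ \MSE(\hat\theta)\geq c\,\Psi_\alpha .
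\]
The infimum is over all aggregation rules, and the supremum is over all laws satisfying Assumptions~\ref{ass:1}--\ref{ass:5}.
\end{enumerate}
\end{theorem}

The lower bound remains true if the constants are relaxed. Since~\eqref{eq:ls} is quadratic, assuming more derivatives cannot improve the rate.

\begin{corollary}[Optimal server sample size]
\label{cor:size}
A rule that is order-optimal uniformly over the class in part~2 of Theorem~\ref{thm:minimax} exists if and only if
\begin{equation}
m=\mathcal O(n^{2\alpha-1}+np).
\label{eq:threshold}
\end{equation}
Condition~\eqref{eq:threshold} is sufficient for every loss covered by part~1. For $m=\omega(n^{2\alpha-1})$, it is equivalent to $p=\Omega(m/n)$.
\end{corollary}

\subsection{Implications for weighted averaging}
Table~\ref{tab:regimes} compares the requirements. Beyond the worker scale $n^{2\alpha-1}$, the optimal server sample is smaller by a factor $n^2$ than for server-only estimation, and by a factor $\omega(n^2)$ than for sample-size weighting. By~\eqref{eq:threshold}, each server observation supports order $n$ more workers. For bounded $p$, no rule improves on the order~\eqref{eq:old} in the worst case.

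\begin{table}[!htbp]
\centering
\caption{Server sample size needed for order-optimality. The first two rows are from~\cite{tjs}; the last is Corollary~\ref{cor:size}.}
\label{tab:regimes}
\small
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
Strategy & $m=\mathcal O(n^{2\alpha-1})$ & $m=\omega(n^{2\alpha-1})$\\
\hline\hline
Server only & $p=\Omega(mn)$ & $p=\Omega(mn)$\\
\hline
Sample-size weights & any $p$ & $p=\Omega(m^2/n^{2\alpha-2})$\\
\hline
Best rule & any $p$ & $p=\Omega(m/n)$\\
\hline
\end{tabular}
\end{table}

The last row can be reached by a weighted average, provided the weights depend on the data.

\begin{corollary}[Data-dependent weights]
\label{cor:weights}
Under Assumptions~\ref{ass:1}--\ref{ass:5}, project the output of the rule in part~1 of Theorem~\ref{thm:minimax} onto the convex hull of $\theta_0,\ldots,\theta_m$. The result is an average of these estimators with nonnegative weights summing to one. For $n\geq n_0$, its MSE is at most $C\Psi_\alpha$.
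\end{corollary}

The rule in Theorem~\ref{thm:minimax} uses $\alpha$ only to decide whether to apply the correction. For $\alpha=1$ it is simply $\tsc$. If $\alpha$ is unknown, the server can apply the correction exactly when $p\geq m/n$. By~\eqref{eq:upper}, this choice is order-optimal whenever $p\geq m/n$, and also whenever sample-size weighting is.

\section{Insights through Analytical Examples}
\label{sec:examples}
The first two examples are taken from~\cite{tjs} and show what Steps~1 and~2 do. The third is the construction behind the lower bound.

\subsection{Misspecified least squares}
Let $Z$ be uniform on $\{1,2\}$, $Y=Z^3$, and $f(\theta;(Z,Y))=(\theta Z-Y)^2/2$ on $[0,5]$. Then $\theta^*=17/5$ and $J=5/2$. Since $\nabla F_0$ is affine, the mean gradient of a local estimator on a fresh observation is exactly $J\beta_n$. Step~1 estimates this mean gradient. By Lemma~\ref{lem:loo}, its leading term is
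\[
\frac{\E[Z^2(\theta^*Z^2-Z^4)]}{nJ}=-\frac{36}{25n}.
\]
Division by $J$ gives the leading bias $-72/(125n)$ found in~\cite{tjs}.

With $m=n^2$ workers, sample-size weighting needs $p=\Omega(n^4)$ and server-only estimation needs $p=\Omega(n^3)$. The corrected average is order-optimal with $p=n$, that is, with as much data as a single worker.

\subsection{Squared loss with a quartic penalty}
Let $f(\theta;X)=(\theta-X)^2/2+\theta^4/4$ on $[-1,1]$, with $|X|\leq1$ and $\E X=0$. For every sample, $\hat\theta+\hat\theta^3$ equals the sample mean. Suppose that $\pi$ moves none of the fitted values. Then the terms of~\eqref{eq:loo} sum to zero, and Step~2 gives
\[
\tilde\theta+\tilde\theta^3=\frac1m\sum_{i=1}^m(\theta_i+\theta_i^3).
\]
So $\tilde\theta$ is exactly the ERM of all $mn$ worker observations. Here the bias comes from the nonlinearity of $\nabla F_0$, and Step~2 removes it without estimating a third derivative. For a general loss, both steps are used.

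\subsection{Two problems with identical worker messages}
\label{sec:hard}
Let $\IG(a)$ be the inverse Gaussian law with mean $1$ and variance $1/a$. For $a,b\in[1,2]$ and $\sigma\in[1/4,4]$, draw independently
\begin{gather*}
A\sim\IG(a),\qquad B'\sim\IG(b),\\
B''\sim\operatorname{Gamma}\bigl(\text{shape }\tfrac1{2n},\ \text{rate }\tfrac b2\bigr).
\end{gather*}
Put $B=B'+B''$, $Z=\sqrt{\sigma A+B}$ and $Y=B/Z$, and let $P_{a,b,\sigma}$ be the law of $(Z,Y)$. Under the loss~\eqref{eq:ls} with $d=1$, a worker sends
\[
\theta_1=\frac{1}{1+\sigma\bar A/\bar B},
\]
where bars denote averages over its $n$ observations.

We have $\bar A\sim\IG(na)$, and the gamma term is chosen so that $1/\bar B\sim\IG(nb)$. Thus $\bar A/\bar B$ is a product of independent $\IG(na)$ and $\IG(nb)$ variables. Its law does not change when $a$ and $b$ are exchanged. The target does change, since
\[
\theta^*=\frac{\nu_b}{\sigma+\nu_b},\qquad \nu_b=\E B=1+\frac1{nb}.
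\]
If $|a-b|=\varepsilon$, the exchange moves $\theta^*$ by order $\varepsilon/n$. No number of worker messages reveals the exchange, and the server needs order $\varepsilon^{-2}$ observations to detect it. Taking $\varepsilon$ of order $p^{-1/2}$ forces a squared error of order $1/(n^2p)$. The parameter $\sigma$ is used to set the bias level. Appendix~\ref{app:lower} gives the details.

\section{Conclusion}
\label{sec:conclusion}
When workers send their local ERMs and the local bias is at most of order $n^{-\alpha}$, the minimax MSE has order $1/N+m^2/(N^2(n^{2\alpha-2}+p))$. Server data become necessary beyond order $n^{2\alpha-1}$ workers. From there on, order $m/n$ server observations are necessary and sufficient for the pooled-data order. This is a fraction $n^{-2}$ of the workers' data.

The upper bound holds for every law satisfying the assumptions. The lower bound is a worst-case statement whose hard laws depend on $n$ and $p$, so a particular problem may need less server data. It does not cover protocols in which workers send other statistics. We have not tracked the dependence on the dimension or evaluated the estimator numerically.

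\begin{thebibliography}{99}
\bibitem{tjs} P.~Tepav\v{c}evi\'c, D.~Jakoveti\'c, and M.~Savi\'c, ``One-shot distributed learning via weighted averaging with server-side information,'' arXiv:2611.04700, 2026.
\bibitem{zhang2013} Y.~Zhang, J.~C. Duchi, and M.~J. Wainwright, ``Communication-efficient algorithms for statistical optimization,'' \emph{J. Mach. Learn. Res.}, vol.~14, 2013.
\bibitem{rosenblatt2016} J.~D. Rosenblatt and B.~Nadler, ``On the optimality of averaging in distributed statistical learning,'' \emph{Inf. Inference}, vol.~5, 2016.
\bibitem{liu2014} Q.~Liu and A.~Ihler, ``Distributed estimation, information loss and exponential families,'' in \emph{Proc. NeurIPS}, 2014.
\bibitem{izbicki2019} M.~Izbicki and C.~R. Shelton, ``Distributed learning of non-convex linear models with one round of communication,'' in \emph{Proc. ECML PKDD}, 2019.
\bibitem{lin2019} L.~Lin and F.~Li, ``A global bias-correction DC method for biased estimation under memory constraint,'' arXiv:1904.07477, 2019.
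\bibitem{saleh2021} S.~Salehkaleybar, A.~Sharifnassab, and S.~J. Golestani, ``One-shot federated learning: Theoretical limits and algorithms to achieve them,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{shamir2014} O.~Shamir, N.~Srebro, and T.~Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in \emph{Proc. ICML}, 2014.
\bibitem{jordan2019} M.~I. Jordan, J.~D. Lee, and Y.~Yang, ``Communication-efficient distributed statistical inference,'' \emph{J. Amer. Statist. Assoc.}, vol.~114, 2019.
\bibitem{huang2019} C.~Huang and X.~Huo, ``A distributed one-step estimator,'' \emph{Math. Program.}, vol.~174, 2019.
\bibitem{quenouille1956} M.~H. Quenouille, ``Notes on bias in estimation,'' \emph{Biometrika}, vol.~43, 1956.
\bibitem{stone1977} M.~Stone, ``An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion,'' \emph{J. Roy. Statist. Soc. B}, vol.~39, 1977.
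\bibitem{tsybakov2009} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{tweedie1957} M.~C.~K. Tweedie, ``Statistical properties of inverse Gaussian distributions. I,'' \emph{Ann. Math. Statist.}, vol.~28, 1957.
\end{thebibliography}

\clearpage
\onecolumn
\appendices
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Moment Bounds for Local Estimators}
\label{app:local}
Assumptions~\ref{ass:1}--\ref{ass:3} are in force in this appendix and the next. The bounds in this appendix are standard (compare~\cite{zhang2013}). We prove them in the form needed later. Write
\[
\xi(x)=\nabla f(\theta^*;x),\qquad D(x)=\nabla^2f(\theta^*;x),\qquad
M(x)=(1+\rho)^2\bigl(1+\|\xi(x)\|+\|D(x)\|+L(x)\bigr).
\]
On $U$, the quantity $M(x)$ bounds $\|\nabla f(\cdot;x)\|$, $\|\nabla^2f(\cdot;x)\|$ and the Lipschitz constant of $\nabla^2f(\cdot;x)$. By dominated convergence, $F_0$ can be differentiated twice under the expectation on the interior of $U$. In particular, $\E\xi(X)=0$, $\E D(X)=J$, and $\nabla^2F_0$ is $L$-Lipschitz there. Expanding $\nabla F_0$ at distance $\rho/2$ from $\theta^*$ gives $\|J\|\leq2G/\rho+L\rho/4$. Hence $\|M(X)\|_{L^8}\leq M_0$ for a constant $M_0$. Set
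\[
M_1=M_0+1,\qquad s=\min\{\rho/2,\ \lambda/(4M_1)\},\qquad V=\Ball(\theta^*,s).
\]

We use the following consequence of the Marcinkiewicz--Zygmund inequality. For i.i.d.\ centered vectors or matrices $W_j$ of fixed dimension,
\begin{equation}
\Bigl\|\frac1q\sum_{j=1}^qW_j\Bigr\|_{L^a}\leq Cq^{-1/2}\|W_1\|_{L^a},\qquad a\in\{2,4,8\}.
\label{eq:mz}
\end{equation}
Bars denote sample averages. Call a sample $S$ of size $q$ \emph{regular} if
\[
\bar M\leq M_1,\qquad\|\bar D-J\|\leq\lambda/4,\qquad\|\bar\xi\|<\lambda s/8.
\]
By~\eqref{eq:mz} and Markov's inequality,
\begin{equation}
\Prob(S\text{ is not regular})\leq Cq^{-4}.
\label{eq:irregular}
\end{equation}
If $S$ is regular and $\theta\in V$, then
\begin{equation}
\|\nabla^2F_S(\theta)-J\|\leq\|\bar D-J\|+M_1\|\theta-\theta^*\|\leq\lambda/2,
\qquad\text{so}\qquad\nabla^2F_S(\theta)\succeq\tfrac\lambda2I_d.
\label{eq:hess}
\end{equation}

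\begin{lemma}[Stability of shifted minimizers]
\label{lem:shift}
Let $S$ be regular, $\|t-\theta^*\|\leq s/2$ and $v\in\mathbb R^d$. Put $e=v-\nabla F_S(t)$ and $\theta^v=\arg\min_{\theta\in\Theta}\{F_S(\theta)-\langle v,\theta\rangle\}$. Then $\|\theta^v-t\|\leq C\|e\|$. If $\|e\|<\lambda s/8$, then also $\theta^v\in V$ and $\nabla F_S(\theta^v)=v$.
\end{lemma}
\begin{proof}
If $\|e\|\geq\lambda s/8$, then $\|\theta^v-t\|\leq2R\leq16R\|e\|/(\lambda s)$. Otherwise let $\Phi(\theta)=F_S(\theta)-\langle v,\theta\rangle$. The ball $\Ball(t,s/2)$ lies in $V$. On its boundary,~\eqref{eq:hess} gives
\[
\Phi(\theta)-\Phi(t)\geq-\|e\|s/2+\lambda s^2/16>0.
\]
By convexity, $\Phi>\Phi(t)$ outside this ball as well. So the minimum is attained in the interior of the ball, and $\nabla F_S(\theta^v)=v$. Finally,
$\frac\lambda2\|\theta^v-t\|^2\leq\langle\nabla F_S(\theta^v)-\nabla F_S(t),\theta^v-t\rangle\leq\|e\|\,\|\theta^v-t\|$.
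\end{proof}

\begin{lemma}[Local expansion]
\label{lem:local}
For a sample $S$ of size $q\geq1$, let $\Delta(S)=\hat\theta(S)-\theta^*$ and $\mathcal R(S)=\Delta(S)+J^{-1}\bar\xi$. If $S$ is regular, then $\hat\theta(S)\in V$ and $\nabla F_S(\hat\theta(S))=0$. Moreover,
\[
\|\Delta(S)\|_{L^8}\leq Cq^{-1/2},\qquad\|\mathcal R(S)\|_{L^4}\leq Cq^{-1}.
\]
In particular, $\beta_n=\E\mathcal R(S_1)$ satisfies $\|\beta_n\|\leq C_0/n$ for a constant $C_0$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:shift} with $t=\theta^*$ and $v=0$ gives the first claim, and $\|\Delta\|\leq C\|\bar\xi\|$ for regular $S$. Otherwise $\|\Delta\|\leq R$. The $L^8$ bound follows from~\eqref{eq:mz} and~\eqref{eq:irregular}.

For regular $S$, Taylor's formula gives $\|\bar\xi+\bar D\Delta\|\leq M_1\|\Delta\|^2$. Thus $\|\mathcal R\|\leq C(\|\bar D-J\|\,\|\Delta\|+\|\Delta\|^2)$, and the right side has $L^4$ norm at most $C/q$. By H\"older's inequality, irregular samples contribute at most $\|\Delta+J^{-1}\bar\xi\|_{L^8}(Cq^{-4})^{1/8}\leq C/q$.
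\end{proof}

Call a projection $\pi$ \emph{$r$-admissible} if its range is a closed ball that contains $\Ball(\theta^*,r/2)$ and is contained in $V$. Such a projection fixes every point of $\Ball(\theta^*,r/2)$, so
\begin{equation}
\|\pi\theta-\theta^*\|\leq\|\theta-\theta^*\|,\qquad
\|\pi\theta-\theta\|\leq\|\theta-\theta^*\|\,\mathbf 1\{\|\theta-\theta^*\|>r/2\}\leq\zeta(\theta):=8r^{-3}\|\theta-\theta^*\|^4.
\label{eq:proj}
\end{equation}
If $S$ has size $q$ and $r\geq(q+1)^{-1/6}$, Lemma~\ref{lem:local} gives
\begin{equation}
\|\zeta(\hat\theta(S))\|_{L^2}\leq C(q+1)^{1/2}q^{-2}\leq Cq^{-3/2}.
\label{eq:zeta}
\end{equation}

\section{Server-Corrected Averaging}
\label{app:upper}

Each term of~\eqref{eq:loo} is of order one. The next lemma shows that their average fluctuates only at order $q^{-3/2}$.

\begin{lemma}[Held-out gradient]
\label{lem:loo}
Let $S=(X_1,\ldots,X_q)$ with $q\geq2$, let $r\geq q^{-1/6}$, and let $\pi$ be a nonrandom $r$-admissible projection. With $\gamma_*=\E[D(X)J^{-1}\xi(X)]$,
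\[
\Bigl\|h_\pi(S)-\frac{\gamma_*}{q-1}\Bigr\|_{L^2}\leq Cq^{-3/2},
\]
where $C$ does not depend on $r$ or $\pi$.
\end{lemma}
\begin{proof}
Write $\hat\theta=\hat\theta(S)$, $\hat\theta_j=\hat\theta(S^{-j})$ and $W_j=D(X_j)J^{-1}\xi(X_j)$. Let $\mathcal E$ and $\mathcal E_j$ be the events that $S$ and $S^{-j}$ are regular. Define
\[
Y_j=\nabla f(\pi\hat\theta_j;X_j)-\mathbf 1_{\mathcal E}\nabla f(\hat\theta;X_j)-\frac{W_j}{q-1}.
\]
Since $\nabla F_S(\hat\theta)=0$ on $\mathcal E$, we have $h_\pi(S)=\bar Y+\bar W/(q-1)$. Also $\|W_j\|\leq CM(X_j)^2$, so $\|\bar W-\gamma_*\|_{L^2}\leq Cq^{-1/2}$. By the triangle inequality, it remains to show that $\|Y_j\|_{L^2}\leq Cq^{-3/2}$ for each $j$.

\emph{Outside $\mathcal E\cap\mathcal E_j$.} All gradients in $Y_j$ are evaluated in $V$, so $\|Y_j\|\leq2M(X_j)+CM(X_j)^2/q$. By~\eqref{eq:irregular} and H\"older's inequality, the contribution to the $L^2$ norm is at most
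\[
CM_0(q^{-4})^{3/8}+Cq^{-1}M_0^2(q^{-4})^{1/4}\leq Cq^{-3/2}.
\]

\emph{On $\mathcal E\cap\mathcal E_j$.} Both $\hat\theta$ and $\hat\theta_j$ lie in $V$, and
\[
\nabla F_{S^{-j}}(\hat\theta_j)=0,\qquad\nabla F_{S^{-j}}(\hat\theta)=-\frac{\nabla f(\hat\theta;X_j)}{q-1}.
\]
Let $\hat J_j$ and $\hat D_j$ be the averages of $\nabla^2F_{S^{-j}}$ and $\nabla^2f(\cdot;X_j)$ over the segment from $\hat\theta$ to $\hat\theta_j$. By~\eqref{eq:hess}, $\|\hat J_j^{-1}\|\leq2/\lambda$. Subtracting the two equations gives $\hat\theta_j-\hat\theta=\hat J_j^{-1}\nabla f(\hat\theta;X_j)/(q-1)$. Therefore
\begin{equation}
Y_j=\bigl[\nabla f(\pi\hat\theta_j;X_j)-\nabla f(\hat\theta_j;X_j)\bigr]
+\frac{\hat D_j\hat J_j^{-1}\nabla f(\hat\theta;X_j)-W_j}{q-1}.
\label{eq:Yj}
\end{equation}
The bracket has norm at most $M(X_j)\zeta(\hat\theta_j)$. These two factors are independent, so~\eqref{eq:zeta} for sample size $q-1$ bounds the $L^2$ norm of their product by $Cq^{-3/2}$.

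For the second term, put $\eta_j=\|\hat\theta-\theta^*\|+\|\hat\theta_j-\theta^*\|+\|\nabla^2F_{S^{-j}}(\theta^*)-J\|$, so that $\|\eta_j\|_{L^4}\leq Cq^{-1/2}$. The bounds given by $M$ and~\eqref{eq:hess} yield
\[
\|\hat D_j-D(X_j)\|\leq M(X_j)\eta_j,\qquad
\|\hat J_j^{-1}-J^{-1}\|\leq C\eta_j,\qquad
\|\nabla f(\hat\theta;X_j)-\xi(X_j)\|\leq M(X_j)\eta_j.
\]
The numerator in~\eqref{eq:Yj} thus has norm at most $CM(X_j)^2\eta_j$. The $L^2$ norm of this bound is at most $CM_0^2\|\eta_j\|_{L^4}\leq Cq^{-1/2}$, which completes the proof.
\end{proof}

\begin{lemma}[Accuracy of the bias estimate]
\label{lem:bias}
For $n\geq n_0$, $m\geq1$ and $p\geq0$,
\[
\|\hat\beta-\beta_n\|_{L^2}\leq\frac Cn\left(\frac1{\sqrt m}+\frac1{\sqrt{p+1}}\right).
\]
\end{lemma}
\begin{proof}
Fix an integer $k_0\geq\max\{2,C_0\}$ with $k_0^{-1/6}\leq2s/3$. Choose $n_0\geq k_0$ so that $C_0/n\leq(n+1)^{-1/6}/4$ for $n\geq n_0$. If $p<k_0$, then $\|\hat\beta-\beta_n\|\leq2k_0/n$ and the claim holds. Assume $p\geq k_0$ from now on. Then
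\[
(n+1)^{-1/6}\leq r\leq2s/3,\qquad\|\beta_n\|\leq\min\{r/4,\ p/n\}.
\]

\emph{Localization.} Put $\Delta_i=\theta_i-\theta^*$ and
\[
u=\tw-\E\theta_1,\qquad t=\theta^*+u=\tw-\beta_n,\qquad\mathcal W=\{\|u\|\leq r/4\}.
\]
Lemma~\ref{lem:local},~\eqref{eq:mz} and Markov's inequality give
\begin{equation}
\|u\|_{L^8}\leq C(mn)^{-1/2},\qquad\Prob(\mathcal W^c)\leq Cm^{-4}n^{-8/3},\qquad
\tau:=\Prob(\|\Delta_1\|>r/2)\leq Cn^{-8/3}.
\label{eq:tails}
\end{equation}
On $\mathcal W$ we have $\|t-\theta^*\|\leq s/2$ and $\|\tw-\theta^*\|\leq r/2$. Hence $\Ball(\theta^*,r/2)\subseteq\Ball(\tw,r)\subseteq V$, and the server's projection $\pi$ is $r$-admissible. The nonrandom projection $\pi_0$ onto $\Ball(\E\theta_1,r)$ is $r$-admissible too.

Let $Q$ be the law of $\theta_1$. On $\mathcal W$, define
\[
\gamma=\int\nabla F_0(\pi\theta)\,Q(d\theta),\qquad
z(x)=\frac1m\sum_{i=1}^m\nabla f(\pi\theta_i;x)-\nabla f(t;x),
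\]
where $\pi$ is held fixed in the integral. Both depend only on the worker data. We decompose
\[
e:=v-\nabla\Fs(t)=\underbrace{\gamma-\hat\gamma}_{e_1}
+\underbrace{\frac1p\sum_{x\in S_0}z(x)-\int z\,dP}_{e_2}
+\underbrace{\int z\,dP-\gamma}_{e_3}.
\]

\emph{The term $e_1$.} Condition on worker data in $\mathcal W$. Then $\pi$ is fixed, and $S_0$ is still an i.i.d.\ sample from $P$. If a fresh sample $S$ has size $n+1$, each $\hat\theta(S^{-j})$ has law $Q$ and is independent of the omitted observation. So
\begin{equation}
\E h_\pi(S)=\gamma\qquad\text{exactly}.
\label{eq:exact}
\end{equation}
If $p\geq n+1$, then $\hat\gamma$ is the average of $\ell\geq p/(2n+2)$ independent copies of $h_\pi(S)$. By Lemma~\ref{lem:loo}, each has total variance at most $Cn^{-3}$. The conditional mean of $\|e_1\|^2$ is therefore at most $C/(n^2p)$.

If $p\leq n$, then $\hat\gamma=(p-1)h_\pi(S_0)/n$. Lemma~\ref{lem:loo} with $q=p$ bounds the conditional $L^2$ norm of $\hat\gamma-\gamma_*/n$ by $C/(n\sqrt p)$. The same lemma with $q=n+1$, together with~\eqref{eq:exact}, gives $\|\gamma-\gamma_*/n\|\leq Cn^{-3/2}\leq C/(n\sqrt p)$. In both cases,
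\[
\|e_1\mathbf 1_{\mathcal W}\|_{L^2}\leq C/(n\sqrt p).
\]

\emph{The term $e_2$.} On $\mathcal W$, Taylor's formula at $t$ gives
\[
\|z(x)\|\leq M(x)\left(\Bigl\|\frac1m\sum_i\pi\theta_i-t\Bigr\|+\frac1{2m}\sum_i\|\pi\theta_i-t\|^2\right).
\]
Here $\frac1m\sum_i\pi\theta_i-t=\beta_n+\frac1m\sum_i(\pi\theta_i-\theta_i)$ and $\|\pi\theta_i-t\|\leq\|\Delta_i\|+\|u\|$. By~\eqref{eq:proj}, $\|z(x)\|\leq M(x)\Lambda$, where
\[
\Lambda=\|\beta_n\|+\|u\|^2+\frac1m\sum_i\bigl(\zeta(\theta_i)+\|\Delta_i\|^2\bigr).
\]
Lemma~\ref{lem:local},~\eqref{eq:zeta} and~\eqref{eq:tails} give $\|\Lambda\|_{L^2}\leq C/n$. Given the worker data, $e_2$ is a centered average of $p$ independent terms, with second moment at most $M_0^2\Lambda^2/p$. Hence
\[
\|e_2\mathbf 1_{\mathcal W}\|_{L^2}\leq C/(n\sqrt p).
\]

\emph{The term $e_3$.} Let $w_\pi(\theta)=\nabla F_0(\pi\theta)-J(\theta-\theta^*)$ and $A(\pi)=\frac1m\sum_iw_\pi(\theta_i)-\int w_\pi\,dQ$. Then
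\[
e_3=A(\pi_0)+\bigl[A(\pi)-A(\pi_0)\bigr]+\bigl[Ju-\nabla F_0(\theta^*+u)\bigr].
\]
By Taylor's formula and~\eqref{eq:proj}, $\|w_{\pi_0}(\theta_i)\|\leq C(\|\Delta_i\|^2+\zeta(\theta_i))$, which has $L^2$ norm at most $C/n$. As $A(\pi_0)$ is a centered i.i.d.\ average, $\|A(\pi_0)\|_{L^2}\leq C/(n\sqrt m)$.

On $\mathcal W$ we have $\pi\theta=u+\pi_0(\theta-u)$, so $\|\pi\theta-\pi_0\theta\|\leq2\|u\|$. The two projections agree on $\Ball(\theta^*,r/2)$, and $\nabla F_0$ is $M_0$-Lipschitz on $V$. Therefore
\[
\|A(\pi)-A(\pi_0)\|\leq C\|u\|\Bigl(\tau+\frac1m\sum_i\mathbf 1\{\|\Delta_i\|>r/2\}\Bigr).
\]
By~\eqref{eq:tails}, the right side has $L^2$ norm at most $C\|u\|_{L^4}\tau^{1/4}\leq Cm^{-1/2}n^{-7/6}$. The last bracket in $e_3$ has norm at most $C\|u\|^2$, whose $L^2$ norm is at most $C/(mn)$. Hence
\[
\|e_3\mathbf 1_{\mathcal W}\|_{L^2}\leq C/(n\sqrt m).
\]

\emph{Conclusion.} Suppose that $\mathcal W$ occurs and $S_0$ is regular. Since $\beta_n\in\Ball(0,p/n)$, clipping does not increase the distance to $\beta_n$. Lemma~\ref{lem:shift} gives
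\[
\|\hat\beta-\beta_n\|\leq\|\tw-\tilde\theta-\beta_n\|=\|t-\tilde\theta\|\leq C\|e\|,
\]
and the three bounds above apply. If $S_0$ is not regular, use $\|\hat\beta-\beta_n\|\leq2p/n$. By~\eqref{eq:irregular}, this event contributes at most $C/(np)$ to the $L^2$ norm. On $\mathcal W^c$, use $\|\hat\beta-\beta_n\|\leq3R$. By~\eqref{eq:tails}, this event contributes at most $Cm^{-2}n^{-4/3}$. Adding the contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $S_{\mathrm{all}}$ be the pooled sample. Apply Lemma~\ref{lem:local} to each $S_i$ and to $S_{\mathrm{all}}$. With sample-size weights the linear terms cancel, leaving
\[
\bar\theta-\frac{mn}N\beta_n-\tpool
=\frac nN\sum_{i=1}^m\bigl(\mathcal R(S_i)-\beta_n\bigr)+\frac pN\mathcal R(S_0)-\mathcal R(S_{\mathrm{all}}).
\]
The terms of the sum are independent and centered, with $L^2$ norm at most $C/n$. The last two terms each have $L^2$ norm at most $C/N$. Thus
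\begin{equation}
\Bigl\|\bar\theta-\frac{mn}N\beta_n-\tpool\Bigr\|_{L^2}\leq\frac{C\sqrt m}N.
\label{eq:oracle}
\end{equation}
By~\eqref{eq:sc} and Lemma~\ref{lem:bias},
\[
\|\tsc-\tpool\|_{L^2}\leq\frac{C\sqrt m}N+\frac{mn}N\|\hat\beta-\beta_n\|_{L^2}
\leq C\left(\frac{\sqrt m}N+\frac m{N\sqrt{p+1}}\right).
\]
This is~\eqref{eq:pooldist}. Since $m\leq N$ and $\MSE(\tpool)\leq C/N$, the bound~\eqref{eq:upper} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:efficient}]
Since $m/N\leq1/n$,~\eqref{eq:pooldist} gives
\[
N\,\E\|\tsc-\tpool\|^2\leq C\left(\frac1n+\frac m{n(p+1)}\right).
\]
The right side is bounded in the first case and tends to zero in the second. By Lemma~\ref{lem:local}, $\sqrt N(\tpool-\theta^*)$ is within $CN^{-1/2}$ in $L^2$ of $-\sqrt NJ^{-1}\bar\xi$, where the average is over $S_{\mathrm{all}}$. This vector is centered, has covariance $J^{-1}KJ^{-1}$, and obeys the central limit theorem.
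\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, part 1]
If $p>n^{2\alpha-2}$, use~\eqref{eq:upper} and $2(p+1)\geq n^{2\alpha-2}+p$. Otherwise,~\eqref{eq:oracle} and Assumption~\ref{ass:5} give
\[
\MSE(\bar\theta)\leq C\left(\frac1N+\frac{m^2}{N^2n^{2\alpha-2}}\right),
\]
and $2n^{2\alpha-2}\geq n^{2\alpha-2}+p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
Let $\hat\theta$ be the output of the rule, $\Pi$ the projection onto the hull, and $\mathcal H$ the event that $\theta^*$ lies outside the hull. Since $\bar\theta$ belongs to the hull,
\[
\|\Pi\hat\theta-\theta^*\|\leq\|\Pi\hat\theta-\Pi\theta^*\|+\|\Pi\theta^*-\theta^*\|
\leq\|\hat\theta-\theta^*\|+\|\bar\theta-\theta^*\|\mathbf 1_{\mathcal H}.
\]
Lemma~\ref{lem:local} and~\eqref{eq:mz} give $\|\bar\theta-\theta^*\|_{L^4}\leq C(N^{-1/2}+m/N)\leq C\sqrt{m/N}$. So the last term has second moment at most $C(m/N)\Prob(\mathcal H)^{1/2}$.

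Put $Y_i=\sqrt nK^{-1/2}J(\theta_i-\theta^*)$. By Lemma~\ref{lem:local} and Assumption~\ref{ass:4}, $Y_1$ is within $Cn^{-1/2}$ in $L^2$ of a normalized sum of i.i.d.\ centered vectors with covariance $I_d$ and uniformly bounded eighth moments. By Lyapunov's central limit theorem, $Y_1$ converges in law to $\mathcal N(0,I_d)$ as $n\to\infty$, along any sequence of problems with the same constants. Hence, for $n\geq n_0$, it falls in each open orthant with probability at least $2^{-d-1}$.

If every open orthant contains some $Y_i$, no hyperplane separates $0$ from the $Y_i$, and so $\theta^*$ is in the hull. Thus $\Prob(\mathcal H)\leq2^d(1-2^{-d-1})^m$ and $m\Prob(\mathcal H)^{1/2}\leq C$. It follows that $\MSE(\Pi\hat\theta)\leq2\MSE(\hat\theta)+C/N\leq C\Psi_\alpha$.
\end{proof}

\section{Lower Bound for All Aggregation Rules}
\label{app:lower}

\subsection{The two-point bound}
For probability measures $\mu,\mu'$, one has $\int\min(d\mu,d\mu')\geq\frac12\exp(-\KL(\mu\|\mu'))$~\cite[Lemma~2.6]{tsybakov2009}. Suppose that two data laws have minimizers $\theta,\theta'$ at distance $g$, and that the corresponding laws $\mu,\mu'$ of the server's input satisfy $\KL(\mu\|\mu')\leq1$. Every point $x$ satisfies $\|x-\theta\|^2+\|x-\theta'\|^2\geq g^2/2$. Integrating against $\min(d\mu,d\mu')$ shows that every rule has
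\begin{equation}
\MSE\geq g^2/(8\mathrm e)
\label{eq:lecam}
\end{equation}
under at least one of the two laws. Independent randomization does not change the divergence.

\subsection{Properties of the hard family}
The density and Laplace transform of $\IG(a)$ are~\cite{tweedie1957}
\[
\varphi_a(x)=\sqrt{\frac a{2\pi x^3}}\exp\Bigl(-\frac{a(x-1)^2}{2x}\Bigr)\quad(x>0),\qquad
\mathcal L_a(u)=\exp\bigl(a-a\sqrt{1+2u/a}\bigr)\quad(u>-a/2).
\]
We use the laws $P_{a,b,\sigma}$ of Section~\ref{sec:hard}, with $a,b\in[1,2]$ and $\sigma\in[1/4,4]$, and first take $d=1$.

\begin{lemma}[Hard family]
\label{lem:hard}
For the loss~\eqref{eq:ls}, the following hold.
\begin{enumerate}
\item The laws $P_{a,b,\sigma}$ satisfy Assumptions~\ref{ass:1}--\ref{ass:4} with absolute constants, and $\theta^*=\nu_b/(\sigma+\nu_b)$.
\item The law of $\theta_1$ is the same under $P_{a,b,\sigma}$ and $P_{b,a,\sigma}$.
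\item $\KL(P_{a,b,\sigma}\|P_{b,a,\sigma})\leq(a-b)^2$.
\item The bias $\beta_n$ is continuous in $\sigma$. Uniformly in $a,b,\sigma$,
\[
n\beta_n=\frac{\sigma(\sigma/a-1/b)}{(\sigma+1)^3}+\mathcal O(n^{-1/2}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1) The Laplace transform of $B''$ is $(1+2u/b)^{-1/(2n)}$. Evaluating the transforms at $u=-1/4$ shows that all moments of $A$ and $B$ are bounded uniformly in $a,b,n$. Also,
\[
\E A=1,\qquad\Var A=\frac1a,\qquad\E B=\nu_b\in[1,2],\qquad\Var B=\frac1b+\frac2{nb^2}.
\]
The loss is $Z^2\theta^2/2-B\theta+Y^2/2$, with $Z^2=\sigma A+B$ and $Y^2\leq B$. Hence
\[
J=\sigma+\nu_b\geq1,\qquad\theta^*=\frac{\nu_b}J\in(0,1),\qquad\xi=\theta^*Z^2-B=\frac\sigma J(\nu_bA-B).
\]
We can take $R=2$, $\rho=\lambda=1$, $L=0$, and absolute constants $G,H$. Since $\sigma/J\geq1/9$ and $\Var(\nu_bA-B)\geq1$, we can take $\kappa=1/81$.

2) The unconstrained minimizer $\bar B/(\sigma\bar A+\bar B)$ lies in $(0,1)$, so it equals $\theta_1$. The Laplace transforms of $\bar A$ and $\bar B$ are, respectively,
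\[
\mathcal L_a(u/n)^n=\mathcal L_{na}(u),\qquad
\mathcal L_b(u/n)^n\Bigl(1+\frac{2u}{nb}\Bigr)^{-1/2}=-\mathcal L_{nb}'(u).
\]
Thus $\bar A\sim\IG(na)$, and $\bar B$ has density $x\varphi_{nb}(x)$. The formula for the density gives $x\varphi_{nb}(x)=x^{-2}\varphi_{nb}(1/x)$, so $1/\bar B\sim\IG(nb)$. By independence, the law of $\bar A/\bar B$ is symmetric in $(a,b)$. So is the law of $\theta_1=1/(1+\sigma\bar A/\bar B)$.

3) Let $\phi(x)=x-1-\log x\geq0$. For $A\sim\IG(a)$, the identity $x\varphi_a(x)=x^{-2}\varphi_a(1/x)$ gives $\E[1/A]=\E A^2=1+1/a$. Hence $\E[(A-1)^2/A]=1/a$, and
\[
\KL(\IG(a)\|\IG(b))=\frac12\log\frac ab-\frac{a-b}{2a}=\frac12\phi(b/a).
\]
The divergence of the gamma law with rate $b/2$ from the one with rate $a/2$, both of shape $1/(2n)$, is $\phi(a/b)/(2n)$. Under both laws, $(Z,Y)$ is the same function of $(A,B',B'')$. By data processing,
\[
\KL(P_{a,b,\sigma}\|P_{b,a,\sigma})\leq\frac12\phi(b/a)+\Bigl(\frac12+\frac1{2n}\Bigr)\phi(a/b)
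\leq\phi(b/a)+\phi(a/b)=\frac{(a-b)^2}{ab}\leq(a-b)^2.
\]

4) Continuity follows by bounded convergence from the formulas for $\theta_1$ and $\theta^*$. For a sample of any size $q$, we have $D=Z^2$ and $\Delta=-\bar\xi/\bar D$. This gives the identity
\[
\Delta=-\frac{\bar\xi}J+\frac{\bar\xi(\bar D-J)}{J^2}+\Delta\frac{(\bar D-J)^2}{J^2}.
\]
By Lemma~\ref{lem:local} and~\eqref{eq:mz}, the last term has absolute mean at most $\|\Delta\|_{L^2}\|\bar D-J\|_{L^4}^2\leq Cq^{-3/2}$. Therefore
\begin{equation}
q\,\E\Delta=\frac{\operatorname{Cov}(\xi,Z^2)}{J^2}+\mathcal O(q^{-1/2})
=\frac{\sigma(\sigma\nu_b/a-\Var B)}{(\sigma+\nu_b)^3}+\mathcal O(q^{-1/2}).
\label{eq:biasq}
\end{equation}
Now set $q=n$, and use $\nu_b=1+\mathcal O(1/n)$ and $\Var B=1/b+\mathcal O(1/n)$.
\end{proof}

\subsection{Proofs of the lower bound and the server sample size}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, part 2]
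We treat the two terms of $\Psi_\alpha$ separately, starting with $d=1$.

\emph{The term $1/N$.} Take $Z=1$, and let $Y$ be Bernoulli with mean $1/2+g$ or $1/2$, where $g=1/(4\sqrt N)$. Both laws satisfy Assumptions~\ref{ass:1}--\ref{ass:4} with the constants of Lemma~\ref{lem:hard}, after enlarging $G$ if needed. Both have zero bias. The divergence between the pooled samples is at most $4Ng^2\leq1$, and the server's input is a function of the pooled sample. So~\eqref{eq:lecam} gives a lower bound $c/N$.

\emph{The second term.} Set
\[
\delta=\min\{b_0,1/20\}\,n^{-\alpha},\qquad\varepsilon=\min\{n\delta,\ (p+1)^{-1/2}\}\in(0,1).
\]
Apply part~4 of Lemma~\ref{lem:hard} with $a=1$ and $b=1+\varepsilon$. The leading term of $n\beta_n$ is at most $-4/125$ at $\sigma=1/4$, and at least $12/125$ at $\sigma=4$. For $n\geq n_0$, the bias is thus negative at $\sigma=1/4$ and exceeds $1/(20n)\geq\delta$ at $\sigma=4$. By continuity, we can fix $\sigma$ so that $P=P_{1,1+\varepsilon,\sigma}$ has bias exactly $\delta$. Let $P'=P_{1+\varepsilon,1,\sigma}$.

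The two minimizers differ by
\[
g=\theta^*(P')-\theta^*(P)=\frac{\sigma}{(\sigma+\nu_1)(\sigma+\nu_{1+\varepsilon})}\cdot\frac{\varepsilon}{n(1+\varepsilon)}.
\]
The first factor lies between $\sigma/(\sigma+2)^2\geq4/81$ and $\sigma/(\sigma+1)^2\leq1/4$. Hence
\[
\frac{\varepsilon}{41n}\leq g\leq\frac{\varepsilon}{4n}\leq\frac\delta4.
\]
By part~2 of the lemma, $\E\theta_1$ is the same under $P$ and $P'$. The bias under $P'$ is therefore $\delta-g\in[3\delta/4,\delta]$, and both laws satisfy Assumption~\ref{ass:5}.

The vector $(\theta_1,\ldots,\theta_m)$ has the same law under $P$ and $P'$, and it is independent of $S_0$. By part~3, the divergence between the laws of the server's input is $p\KL(P\|P')\leq p\varepsilon^2\leq1$, for every $m$. By~\eqref{eq:lecam}, every rule has, under $P$ or $P'$,
\[
\MSE\geq\frac{c\,\varepsilon^2}{n^2}
\geq\frac{c}{n^2\max\{n^{2\alpha-2},\,p+1\}}
\geq\frac{c\,m^2}{N^2(n^{2\alpha-2}+p)}.
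\]
The last step uses $n^{2\alpha-2}\geq1$ and $m/N\leq1/n$. The larger of the two lower bounds is at least $c\Psi_\alpha$.

\emph{General $d$.} In both constructions, append $d-1$ independent coordinates with $Z^{(l)}=1$ and $Y^{(l)}\sim\operatorname{Bernoulli}(1/2)$. The minimization separates over coordinates. The added coordinates have zero bias and the same law under both alternatives. They change neither the gaps nor the divergences, and Assumptions~\ref{ass:1}--\ref{ass:4} hold with constants depending only on $d$.
\end{proof}

Both $P$ and $P'$ have bias of exact order $n^{-\alpha}$ at the local sample size $n$. For $\alpha=1$ and large $n$,~\eqref{eq:biasq} at $q=n$ shows that its leading term is nonzero. Letting $q\to\infty$, both laws then also satisfy the limit assumption of~\cite{tjs} with exponent $1$. For $\alpha>1$, we claim only the bias order at sample size $n$.

\begin{proof}[Proof of Corollary~\ref{cor:size}]
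Put $y=n^{2\alpha-2}+p$. By Theorem~\ref{thm:minimax}, it suffices to show that $\Psi_\alpha=\mathcal O(1/N)$, that is, $m^2=\mathcal O(Ny)$, holds if and only if $m=\mathcal O(ny)$.

If $m\leq Cny$, then $m^2\leq Cmny\leq CNy$. Conversely, suppose that $m^2\leq C(mn+p)y$. Since $p\leq y$, the ratio $x=m/(ny)$ satisfies $x^2\leq C(x+1)$ and is therefore bounded. This proves the equivalence with~\eqref{eq:threshold}. If $m=\omega(n^{2\alpha-1})$, that condition reduces to $m=\mathcal O(np)$.
\end{proof}

\end{document}
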